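# A Privacy Lower Bound for Dual Splitting with Capacity Limits Against One Probing Agent

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dual splitting algorithm DuSPA of Xu, Zhu, Soh and Xie allocates a resource without transmitting gradients, and is described as privacy-preserving for that reason. We determine how far this property can be taken when one agent chooses its own broadcasts. Decisions are scalar and confined to compact intervals, on which the costs are convex and Lipschitz. The probing agent knows the weights and the dual stepsize, and may broadcast arbitrarily large prices for an unlimited time. The others may add any zero-mean noise of known law and bounded variance that is independent across rounds. On every connected graph and for almost all weights, one fixed probe almost surely reveals the entire cost function of every other agent, up to a translation and an additive constant. For all admissible weights, any other change in the cost of a single agent is detected with probability one, which rules out $(\varepsilon,\delta)$-differential privacy with $\delta<1$. Translations can be hidden perfectly, so the bound is attained. The same results hold for mismatch tracking with strictly convex costs.

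**Index Terms**—Splitting methods, resource allocation, capacity limits, differential privacy, identifiability.

## I. INTRODUCTION

Distributed resource allocation is often motivated by privacy, since a generator that keeps its cost function local need not disclose it to a competitor. The algorithm DuSPA [1] handles capacity limits and other nonsmooth regularizers while exchanging only price estimates. Its authors list privacy among its main features and leave its behavior under malicious agents open. An agent that varies its load learns the aggregate supply curve from any exact algorithm. The question is how much of the individual costs can stay hidden.

Several reconstruction attacks are known. Farokhi *et al.* [2] recover quadratic utilities from the iterates of a gradient method. Gade and Vaidya [3] fit objectives from the states of all agents, and Lou *et al.* [4] let a malicious agent choose its messages to identify the weights. El Mrini *et al.* [5] reach agents beyond the attacker's neighborhood, modeling each gradient as a constant plus zero-mean noise.

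A parallel line of work masks the messages. Nozari *et al.* [6] prove that vanishing noise cannot make an asymptotically stable algorithm $\varepsilon$-differentially private. Their adversary hears every message, and the two instances have different optimizers. Wu *et al.* [7] obtain differential privacy for mismatch tracking [8] with constant stepsizes, for costs that differ by a translation. Wider changes are protected in [9] with a diminishing stepsize, which is outside the time-invariant setting considered here.

In this paper, we consider one insider that records a single number per round. Unlike the adversaries of [5]–[7], it is active. We show that capacity limits work in its favor: it can hold every generator but one at a limit, and then query the remaining one at prices of its choice. The contributions are as follows.

1. We prove that one fixed probe recovers, up to a translation and a constant, the cost of every generator whose position is distinguished by an explicit sequence of walk weights (Theorem 5). This condition holds for almost all weights on every connected graph. The costs need not be quadratic or generic, all of them may be unknown, and the noise need not vanish.
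2. We prove that, for all admissible weights, no other change in a single cost can be made differentially private against this probe (Theorem 6). For scalar decisions on compact intervals, the adjacency notion of [7] therefore cannot be enlarged if the guarantee is to hold against a probing agent. Proposition 7 shows that translations are indeed hidden.

Both results assume known weights, noise of bounded variance that is independent across rounds, and probes of unrestricted size and duration. They give no convergence rate for the attack, and they do not affect the convergence theorems of [1].

Separating units by their response to the input is an idea from the identifiability and extraction of neural networks [10]–[12]. The use of one universal input goes back to [13]. In our setting the nonlinearities themselves are unknown, have memory, and sit in a noisy feedback loop.

*Notations:* We write $\mathbb E$ for expectation and $\mathbf 1$ for the all-ones vector or sequence. A transfer function is expanded as $F(s)=\sum_l F_l s^{-l}$, with $F_l=0$ for $l<0$. Its *delay* is the first $l$ with $F_l\ne0$. A tilde marks a second cost profile.

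## II. PROBLEM, PROTOCOLS AND ASSUMPTIONS

### A. A Motivating Example

Consider the dispatch problem with $m\ge2$ agents and loads $l_i$:

$$
\min_{\mathbf z}\ \sum_{i=1}^m\psi_i(z_i)\quad\text{s.t.}\quad\sum_i z_i=\sum_i l_i,\qquad \psi_i=f_i+g_i. \tag{1}
$$

Take two generators with outputs in $[0,1]$. The cost pairs $(z^2,\,z^2)$ and $(z^2/2,\,z^2/2+z)$ give the same total supply at every price. A trusted coordinator that announces only the clearing price would never reveal which pair is present. We will see that DuSPA generally does.

*Assumption 1:* Each $f_i$ is convex and continuously differentiable. Each $g_i$ is convex and Lipschitz on a compact interval $I_i$, and is $+\infty$ outside it.

This covers capacity limits, $\ell_1$ terms and piecewise linear bids. Two costs are *equivalent* if $\tilde\psi(z)=\psi(z-a)+b$ for some constants $a,b$.

We fix a probing agent $o$ and a known set of other agents called *generators*. For each remaining agent, $I_i$ is a single point. One may always declare every agent other than $o$ a generator.

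### B. Communication Network Model

*Assumption 2:* The matrix $\mathbf W$ is symmetric, nonnegative and positive definite, $\mathbf W\mathbf 1=\mathbf 1$, and its graph is connected.

These are the conditions of [1]. Let $d_i$ be the graph distance from $o$ to $i$. The *walk profile* of agent $i$ is the sequence

$$
\big((\mathbf W^{d_i+l})_{oi}\big)_{l\ge0}.
$$

A generator is *resolved* if its walk profile differs from that of every other generator.

The first term of the profile is the sum, over shortest paths from $o$ to $i$, of the product of the edge weights. Each monomial identifies its path, and hence the endpoint $i$. Different agents therefore give different polynomials. Consequently, *on every connected graph, all generators are resolved for almost all edge weights.*

### C. The Protocols

DuSPA [1, Eq. (13)] broadcasts $\mathbf x$ and performs

$$
\begin{aligned}
\mathbf x_{k+1}&=\mathbf x_k+\tau(2\mathbf y_k-\mathbf y_{k-1}-\mathbf z_k),\\
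\mathbf y_{k+1}&=\mathbf y_k-\tau^{-1}(\mathbf I-\mathbf W)\mathbf x_{k+1},\\
z_{i,k+1}&=\operatorname{prox}_{\gamma g_i}\big(z_{i,k}-\gamma f_i'(z_{i,k})+\gamma p_{i,k}\big),\qquad \mathbf p_k=2\mathbf x_{k+1}-\mathbf x_k.
\end{aligned}\tag{2}
$$

Mismatch tracking [7], [8] broadcasts $\mathbf x$ and $\mathbf y$ and performs

$$
\begin{aligned}
\mathbf x_{k+1}&=\mathbf W\mathbf x_k-\alpha\mathbf y_k,\\
z_{i,k+1}&=\arg\min_z\{\psi_i(z)-p_{i,k}z\},\qquad \mathbf p_k=\mathbf x_{k+1},\\
\mathbf y_{k+1}&=\mathbf W\mathbf y_k+\mathbf z_{k+1}-\mathbf z_k.
\end{aligned}\tag{3}
$$

Whenever (3) is used, we assume that each $\psi_i$ is strictly convex on $I_i$. The stepsizes $\tau,\gamma,\alpha$ are arbitrary positive constants.

In both protocols, $z_{i,k+1}=T_i(z_{i,k},p_{i,k})$. We call $p_{i,k}$ a *query* and $T_i$ the *local rule*. By Assumption 1, $T_i:I_i\times\mathbb R\to I_i$ is continuous and *saturates*: for some $\bar p$,

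$$
T_i(z,p)=\max I_i\ \text{ if }p\ge\bar p,\qquad T_i(z,p)=\min I_i\ \text{ if }p\le-\bar p. \tag{4}
$$

Moreover,

$$
T_i(z,p)=z\iff p\in\partial\psi_i(z). \tag{5}
$$

Thus $T_i$ determines $\psi_i$ up to a constant. Translating a cost means translating both $f_i$ and $g_i$, which translates $T_i$. We set $r=2$ for (2). We set $r=1$ for (3), where $T_i$ does not depend on $z$.

### D. The Probing Agent

In (2), agent $o$ broadcasts a number $u_k$ in place of $x_{o,k+1}$ and records the *reading* $R_k=\sum_{i\ne o}w_{oi}x_{i,k+1}$. In (3), it broadcasts $(u_k,0)$ in place of $(x_{o,k},y_{o,k})$ and records $R_k=\sum_{i\ne o}w_{oi}y_{i,k}$. A *probe* is a deterministic sequence $u$.

The other agents may defend themselves with noise. In round $k$, a random vector $\mathbf e_k$ is added, with fixed known coefficients, to their messages, to their updates of $\mathbf x$ and $\mathbf y$, and to their queries. Noise in the queries includes noise in the gradients.

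*Assumption 3:* The vectors $\mathbf e_k$ are independent, with zero mean and uniformly bounded second moments. Their laws are known and do not depend on the costs.

Initial states are arbitrary. They may be random and may depend on the costs.

From now on, vectors are indexed by the agents other than $o$. Let $\boldsymbol\xi_k=(\mathbf x_k,\mathbf y_k,\mathbf y_{k-1})$ for (2), and $\boldsymbol\xi_k=(\mathbf x_k,\mathbf y_k-\mathbf z_k)$ for (3). Apart from the local rules, both protocols have the form

$$
\boldsymbol\xi_{k+1}=\mathbf A\boldsymbol\xi_k+\mathbf B(u_k,\mathbf z_k,\mathbf e_k),\qquad
(\mathbf p_k,R_k)=\mathbf C\boldsymbol\xi_k+\mathbf D(u_k,\mathbf z_k,\mathbf e_k), \tag{6}
$$

with known matrices that do not involve the costs or $\gamma$. In (6), let $F_i$, $K_{ij}$ and $E_j$ be the transfer functions from $u$ to $p_i$, from $z_j$ to $p_i$, and from $z_j$ to $R$.

Put $N=\dim\boldsymbol\xi$ and $H=2N+1$. By the Cayley–Hamilton theorem, each nonzero transfer function of (6) has delay at most $N$.

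## III. RECONSTRUCTION ANALYSIS

Assumptions 1–3 are in force throughout Sections III and IV.

### A. Basic Lemmas

Lemma 1 collects the properties of the linear part. Lemma 2 reduces a noisy run to a simple limit experiment. Lemma 3 isolates one generator, and Lemma 4 removes the noise.

**Lemma 1 (Linear Part):** Both protocols satisfy the following.

(a) The spectral radius of $\mathbf A$ is less than one, $F_i(1)=1$, and $K_{ij}(1)=E_i(1)=0$.

(b) The functions $F_i$ and $E_i$ are nonzero, and their delays equal $d_i$ plus constants independent of $i$. The delay of $K_{ij}$ is at least $|d_i-d_j|$.

(c) If $i$ and $j$ have different walk profiles, then $F_i/F_j$ is not an integer power of $s$ times a polynomial of degree less than $r$.

*Proof:* Let $\mathbf W_o$ be $\mathbf W$ without row and column $o$. Put $\mathbf w=(w_{io})_{i\ne o}$ and $\mathbf G=(\lambda\mathbf I-\mathbf W_o)^{-1}$. By Assumption 2, the eigenvalues of $\mathbf W_o$ lie in $(0,1)$, and $(\mathbf I-\mathbf W_o)\mathbf 1=\mathbf w$.

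For (2), eliminating $\mathbf y$ from the transformed equations gives

$$
\big(s^2\mathbf I-(2s-1)\mathbf W_o\big)\mathbf x=(2-s^{-1})\mathbf w\,u-\tau(s-1)\mathbf z.
$$

Hence, with $\lambda=s^2/(2s-1)$,

$$
\mathbf F=(2-s^{-1})\mathbf G\mathbf w,\qquad \mathbf K=-\tau(s-1)\mathbf G,\qquad \mathbf E=-\frac{\tau s(s-1)}{2s-1}\mathbf G\mathbf w.
$$

The eigenvalues of $\mathbf A$ are zero and the roots of $s^2-2\mu s+\mu$, where $\mu$ ranges over the eigenvalues of $\mathbf W_o$. These roots have modulus $\sqrt\mu<1$.

For (3), with $\lambda=s$,

$$
\mathbf F=s\mathbf G\mathbf w,\qquad \mathbf K=-\alpha s(s-1)\mathbf G^2,\qquad \mathbf E=(s-1)\mathbf G\mathbf w,
$$

and $\mathbf A$ is block triangular with diagonal blocks $\mathbf W_o$. In both cases $s=1$ gives $\lambda=1$ and $\mathbf G\mathbf w=\mathbf 1$. This proves (a).

For (b), expand $\mathbf G=\sum_{l\ge0}\mathbf W_o^l\lambda^{-l-1}$, and note that $\lambda/s$ has a nonzero limit at infinity. The entry $(\mathbf W_o^l)_{ij}$ vanishes for $l<|d_i-d_j|$. The entry $(\mathbf W_o^l\mathbf w)_i$ vanishes for $l<d_i-1$ and is positive for $l=d_i-1$. The claims follow from the displayed formulas.

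For (c), block inversion gives $F_i/F_j=\rho(\lambda)$, where

$$
\rho(\lambda)=\frac{[(\lambda\mathbf I-\mathbf W)^{-1}]_{io}}{[(\lambda\mathbf I-\mathbf W)^{-1}]_{jo}}.
$$

If $\rho$ is a constant times an integer power of $\lambda$, the two walk profiles are proportional. Both tend to $1/m$, so they are then equal. Thus, under the hypothesis of (c), $\rho$ has a zero or pole at some $\lambda_0\in\mathbb C\setminus\{0\}$. This settles the case $r=1$.

For $r=2$, the equation $s^2/(2s-1)=\lambda_0$ has two nonzero roots, counted with multiplicity. So $F_i/F_j$ has at least two zeros or two poles in $\mathbb C\setminus\{0\}$. A power of $s$ times a polynomial of degree at most one does not. ■

A *test* is a pair $(v,v')$ of real sequences indexed by $k\le H$. For $k<-H$, we require $v_k$ to be constantly $1$ or constantly $-1$, and $v'_k=0$. The probing agent plays a test by broadcasting a large multiple of $v$ plus $v'$. Write

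$$
L_{i,k}(v)=\sum_l F_{i,l}v_{k-l}.
$$

Given a random array $\nu=(\nu_{i,k})_{|k|\le H}$, define the *limit run* of the test by

$$
z^\circ_{i,k+1}=
\begin{cases}
\max I_i,&L_{i,k}(v)>0,\\
\min I_i,&L_{i,k}(v)<0,\\
T_i(z^\circ_{i,k},p^\circ_{i,k}),&L_{i,k}(v)=0,
\end{cases}
\qquad
p^\circ_{i,k}=L_{i,k}(v')+\sum_{j,l}K_{ij,l}z^\circ_{j,k-l}+\nu_{i,k}. \tag{7}
$$

We call $(i,k)$ *free* in the third case. No pair with $k<-H$ is free, so the recursion is well defined. The *mean readings* of the test are

$$
\bar R_k=\mathbb E\sum_{i,l}E_{i,l}z^\circ_{i,k-l},\qquad |k|\le H. \tag{8}
$$

By Lemma 1(a), translating a cost does not change them.

**Lemma 2 (Tests):** There is a law of $\nu$, depending only on (6) and the noise laws, with the following property. For every countable family of tests there is a probe such that, for all costs and initial states, every mean reading of every test is almost surely the limit of averages computed from the readings. The averaging procedure does not depend on the costs or the initial state.

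*Proof:* See the Appendix. ■

**Lemma 3 (Isolation):** Let $j$ be a resolved generator. There is a sequence $v$, equal to $1$ for $k<-H$, such that for every generator $i$ and every $k\le H$,

$$
L_{i,k}(v)=0\iff i=j\ \text{ and }\ 0\le k<r.
$$

*Proof:* Let $\mathcal U$ be the finite-dimensional space of sequences that are constant for $k<-H$. Suppose that $i$ is a generator and

$$
L_{i,k}=\sum_{t=0}^{r-1}\alpha_tL_{j,t}\quad\text{on }\mathcal U.
$$

Applying this identity to $\mathbf 1$ and to unit pulses gives

$$
\sum_t\alpha_t=1,\qquad F_{i,k+l}=\sum_t\alpha_tF_{j,t+l}\quad(|l|\le H). \tag{9}
$$

Let $a\le N$ be the delay of $F_j$. If $k<-a$, then $F_{i,k+l}=0$ for $l\le a$. Taking $l=a-r+1,\dots,a$ in turn gives $\alpha_{r-1}=\dots=\alpha_0=0$, which contradicts (9). Hence $k\ge-N$.

For $l\ge N+1$, both sides of the second identity in (9) satisfy the recurrence given by the characteristic polynomial of $\mathbf A$. They agree for $N+1\le l\le2N+1$, so they agree for all larger $l$. For $l<-H$, both vanish. Therefore

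$$
s^kF_i=\Big(\sum_t\alpha_ts^t\Big)F_j.
$$

Lemma 1(c) forces $i=j$, and then $0\le k<r$.

Consequently, no other functional $L_{i,k}$ of a generator vanishes identically on the common kernel of $L_{j,0},\dots,L_{j,r-1}$. There are only finitely many distinct functionals, because those with $k<-H$ all return the initial constant. Choose $v$ in this kernel at which none of the others vanishes, and rescale it. ■

**Lemma 4 (Deconvolution):** Let $X$ be a real random variable, and let $h$ be continuous with compact support.

(i) If $h:\mathbb R\to\mathbb R$ and $\mathbb Eh(q+X)=0$ for all $q$, then $h=0$.

(ii) For each $q_0$, let $Y(q_0)$ be any real random variable on the same probability space. If $h:\mathbb R^2\to\mathbb R$ and $\mathbb Eh(q_0+X,\,q_1+Y(q_0))=0$ for all $q_0,q_1$, then $h=0$.

*Proof:* In (i), the Fourier transform gives $\hat h(\omega)\,\mathbb Ee^{\mathrm i\omega X}=0$. The second factor is nonzero near $\omega=0$, and $\hat h$ is entire. Hence $h=0$.

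In (ii), suppose $h\ne0$. By the Weierstrass approximation theorem, there is a least $n\ge0$ for which $h_n(p)=\int t^nh(p,t)\,dt$ is not identically zero. The Fourier transform of $h$ in its second variable then satisfies

$$
\hat h(p,\omega)=\frac{(-\mathrm i\omega)^n}{n!}h_n(p)+O(|\omega|^{n+1}),
$$

uniformly in $p$. Transforming the hypothesis in $q_1$ gives $\mathbb E[e^{\mathrm i\omega Y(q_0)}\hat h(q_0+X,\omega)]=0$. Divide by $\omega^n$ and let $\omega\to0$. By bounded convergence, $\mathbb Eh_n(q_0+X)=0$ for all $q_0$, which contradicts (i). ■

### B. Main Result

We first specify the probe. Fix $j\ne o$, and let $a$ be the delay of $F_j$. Solving a triangular system gives a sequence $v^0$ supported on $\{-a,1-a\}$ and a sequence $v^1$ supported on $\{1-a\}$ with

$$
L_{j,k}(v^t)=\delta_{kt},\qquad k,t\in\{0,1\}.
$$

We use the tests

$$
(\sigma v,\ q_0v^0+q_1v^1),\qquad \sigma=\pm1,\quad q_0,q_1\in\mathbb Q. \tag{10}
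$$

Here $v$ is either $\mathbf 1-v^0-v^1$ or, when $j$ is resolved, the sequence of Lemma 3. Let $u^\star$ be the probe that Lemma 2 provides for all these tests and all $j$. The mean readings are continuous in $(q_0,q_1)$, so they are determined for all real values as well.

**Theorem 5:** Suppose Assumptions 1–3 hold, and the agents other than $o$ run (2), or run (3) with strictly convex costs. Under the probe $u^\star$, the readings almost surely determine the cost of every resolved generator up to equivalence, whatever the costs and the initial state. In particular, on every connected graph and for almost all weights satisfying Assumption 2, they determine all generator costs up to equivalence.

*Proof:* By Lemma 2, it suffices to show that two cost profiles with the same mean readings have equivalent costs at a resolved generator $j$. Translate all costs so that every $I_i$ is centered at zero. Write $I_j=[-c,c]$ and $T=T_j$.

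*Step 1: The limit run.* Use (10) with $v$ from Lemma 3. Every output other than $Z_0=z^\circ_{j,1}$ and, when $r=2$, $Z_1=z^\circ_{j,2}$, equals $\sigma$ times a constant. By (7),

$$
\begin{aligned}
Z_0&=T(\sigma\varsigma c,\ q_0+\sigma\beta_0+\nu_{j,0}),\\
Z_1&=T(Z_0,\ q_1+\sigma\beta_1+\kappa Z_0+\nu_{j,1})\qquad(r=2).
\end{aligned}\tag{11}
$$

The numbers $\varsigma=\operatorname{sign}L_{j,-1}(v)$ and $\kappa=K_{jj,0}$ are known. The offsets $\beta_0,\beta_1$ depend on the unknown lengths of the intervals, but not on $\sigma,q_0,q_1$.

Let $e\le N$ be the delay of $E_j$. By (8),

$$
\bar R_{1+e}=E_{j,e}\,\mathbb EZ_0+\text{const},\qquad
\bar R_{2+e}=E_{j,e}\,\mathbb EZ_1+E_{j,e+1}\,\mathbb EZ_0+\text{const},
$$

where the constants do not depend on $q_0,q_1$, and the second formula is for $r=2$. We have $\mathbb EZ_t\to\pm c$ as $q_t\to\pm\infty$. Thus the mean readings determine $c$, $\mathbb EZ_0$ and, when $r=2$, $\mathbb EZ_1$. These quantities therefore agree for the two profiles. If $c=0$, we are done, so assume $c>0$.

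*Step 2: Removing the offsets.* We use the following observation. Suppose $S,\tilde S$ are nonconstant functions on $\mathbb R$, each constant on two opposite half-lines. Then

$$
S(\cdot+\sigma\beta)=\tilde S(\cdot+\sigma\tilde\beta)\ \text{ for both }\sigma=\pm1
\quad\Longrightarrow\quad \beta=\tilde\beta,\ \ S=\tilde S. \tag{12}
$$

Indeed, $S$ would otherwise have the nonzero period $2(\beta-\tilde\beta)$.

By (4), the equality of $\mathbb EZ_0$ and Lemma 4(i),

$$
T(\sigma\varsigma c,\ \cdot+\sigma\beta_0)=\tilde T(\sigma\varsigma c,\ \cdot+\sigma\tilde\beta_0),\qquad\sigma=\pm1. \tag{13}
$$

If $r=1$, the first argument is irrelevant, and (12) gives $T=\tilde T$.

If $r=2$, let $q_0\to\pm\infty$ in the equality of $\mathbb EZ_1$. For each endpoint $z=\pm c$, Lemma 4(i) gives

$$
T(z,\ \cdot+\sigma\beta_1)=\tilde T(z,\ \cdot+\sigma\tilde\beta_1),\qquad \sigma=\pm1.
$$

By (12), $\beta_1=\tilde\beta_1$, and $T(z,\cdot)=\tilde T(z,\cdot)$ at both endpoints. Since $T(\varsigma c,\cdot)$ is not periodic, (13) now gives $\beta_0=\tilde\beta_0$.

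*Step 3: The interior.* Let $r=2$ and $\sigma=1$. Put $S=T(\varsigma c,\cdot)$ and

$$
h(p_0,p_1)=(T-\tilde T)\big(S(p_0),p_1\big). \tag{14}
$$

This function is continuous. It vanishes for large $|p_1|$ by (4). It also vanishes for large $|p_0|$, because $S(p_0)$ is then an endpoint.

The equality of $\mathbb EZ_1$ is the hypothesis of Lemma 4(ii), with

$$
X=\beta_0+\nu_{j,0},\qquad Y(q_0)=\beta_1+\kappa S(q_0+X)+\nu_{j,1}.
$$

Hence $h=0$. Since $S$ maps onto $[-c,c]$, we obtain $T=\tilde T$.

For either value of $r$, (5) now shows that the centered costs differ by a constant. ■

*Remark 1:* The proof recovers the local rule using only Lemma 1, continuity and saturation. It therefore also applies when each agent uses its own secret stepsize $\gamma_i$. Secure aggregation of the neighbors' messages does not help either, because the reading is already their weighted sum.

*Remark 2:* The probe $u^\star$ is unbounded because no bound on the data or the noise is assumed. Suppose instead that the noise, $\bar p$ and the lengths of the $I_i$ have known bounds. Then neither $q_0$ nor $q_1$ has any further effect in (11) beyond a known range. The amplitude $n^2$ in the Appendix serves only to force saturation, so it can be frozen at a finite value. Theorem 5 then holds with a bounded probe, although the bound may be very large.

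## IV. DIFFERENTIAL PRIVACY ANALYSIS

Differential privacy compares two profiles that differ at one agent. If $\mathbb P$ and $\tilde{\mathbb P}$ are the laws of the readings, it requires $\mathbb P(\mathcal S)\le e^\varepsilon\tilde{\mathbb P}(\mathcal S)+\delta$ for every event $\mathcal S$. For this comparison, no condition on walk profiles is needed.

**Theorem 6:** Suppose Assumptions 1–3 hold, and the agents other than $o$ run (2), or run (3) with strictly convex costs. Let two profiles differ only at an agent $j\ne o$, where their costs are not equivalent. Under $u^\star$, the laws of the readings are mutually singular, whatever the two initial states. Hence $(\varepsilon,\delta)$-differential privacy fails for every finite $\varepsilon$ and every $\delta<1$.

*Proof:* By Lemma 2, it suffices to show that some mean reading differs. Suppose that all of them agree. Translate $\tilde\psi_j$ so that $\max I_j=\max\tilde I_j=:\bar z$, and drive both limit runs with the same $\nu$. Write $T=T_j$, and let $e$ be the delay of $E_j$.

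We first record two consequences of locality. By Lemma 1(b) and the triangle inequality, $z^\circ_{i,k}$ can influence $p^\circ_{i',k'}$, directly or through other outputs, only if

$$
k'\ge k+|d_i-d_{i'}|. \tag{15}
$$

First, suppose the two runs agree up to time $k\in\{1,2\}$, except possibly in $z^\circ_{j,k}$. Any other output $z^\circ_{i,k'}$ that differs has $k'\ge k+1+|d_i-d_j|$. It enters the reading no earlier than time $k'+e+d_i-d_j>k+e$. The equality of the mean readings at time $k+e$ therefore gives

$$
\mathbb E\big[z^\circ_{j,k}-\tilde z^\circ_{j,k}\big]=0. \tag{16}
$$

Second, in the tests (10), the parameter $q_t$ enters $p^\circ_{i,k}$ directly only if $k\ge t+d_i-d_j$. By (15), the resulting outputs cannot influence a query of agent $j$ before time $t+1$. Hence

$$
p^\circ_{j,0}=q_0+X,\qquad p^\circ_{j,1}=q_1+Y(q_0), \tag{17}
$$

where $X$ depends on neither parameter and $Y(q_0)$ does not depend on $q_1$.

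Now take $v=\mathbf 1-v^0-v^1$ and $\sigma=1$. Then $L_{j,k}(v)=1$ for $k<0$, while $(j,0)$ and $(j,1)$ are free. Agent $j$ outputs $\bar z$ up to time $0$ in both runs. The runs therefore agree up to time $1$, except possibly in $z^\circ_{j,1}$, and they share the same $X$. By (16) and (17),

$$
\mathbb E\big[T(\bar z,q_0+X)-\tilde T(\bar z,q_0+X)\big]=0\quad\text{for all }q_0.
$$

Letting $q_0\to-\infty$ shows that $I_j=\tilde I_j$. Lemma 4(i) then gives $T(\bar z,\cdot)=\tilde T(\bar z,\cdot)=:S$. The test with $\sigma=-1$ gives the corresponding equality at the lower endpoint.

Return to $\sigma=1$. The runs now agree up to time $2$, except possibly in $z^\circ_{j,2}$, and they share the same $Y(q_0)$. The function $h$ of (14) again has compact support, and (16) with $k=2$ reads

$$
\mathbb Eh\big(q_0+X,\ q_1+Y(q_0)\big)=0\quad\text{for all }q_0,q_1.
$$

Lemma 4(ii) gives $h=0$. Since $S$ is onto $I_j$, we have $T=\tilde T$. By (5), the costs are equivalent, which is a contradiction. ■

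The next result shows that the exceptions in the two theorems are real.

**Proposition 7:** Consider (2) or (3), and any strategy of agent $o$.

(i) Replacing one cost by an equivalent one leaves all messages unchanged, provided that the initial state is translated accordingly.

(ii) Let a permutation of the agents preserve $\mathbf W$ and the noise model, and fix $o$ and each of its neighbors. Permuting the costs and initial states by it leaves the law of all messages received by $o$ unchanged.

*Proof:* For (i), translate the cost of agent $j$ by $a$. In (2), add $a$ to $z_{j,0}$, $y_{j,0}$ and $y_{j,-1}$. By induction, $z_j$ and $y_j$ stay shifted by $a$, and $\mathbf x$ is unchanged. In (3), add $a$ to $z_{j,0}$ only. Then $z_j$ stays shifted, and both $\mathbf x$ and $\mathbf y$ are unchanged. Additive constants never enter the updates. For (ii), the permutation commutes with every update. ■

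For example, two leaves attached with equal weights to a neighbor of $o$ can exchange their costs undetected in a noise-free run. So the word "resolved" cannot be removed from Theorem 5.

*Remark 3:* Independence across rounds cannot be dropped from Assumption 3. Suppose agent $j$ draws one Laplace variable of scale $\theta$ and adds it to all its queries. From the same initial state, the costs $\psi_j(z)$ and $\psi_j(z)+bz$ are then $(|b|/\theta,0)$-indistinguishable. This is a simple case of functional perturbation [6], and it changes the problem being solved.

## V. APPLICATION TO DISTRIBUTED ECONOMIC DISPATCH

We check the hypothesis of Theorem 5 on the IEEE 14-bus system used in [1]. Its generators are at buses 1, 2, 3, 6 and 8, and its lines are

> 1–2, 1–5, 2–3, 2–4, 2–5, 3–4, 4–5, 4–7, 4–9, 5–6, 6–11, 6–12, 6–13, 7–8, 7–9, 9–10, 9–14, 10–11, 12–13, 13–14.

As in [1], every line has the same weight $\vartheta$. Bus 4 has degree five, so positive definiteness requires $\vartheta<1/5$. Let the load bus 12 be the probing agent.

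| Generator | 6 | 1 | 2 | 3 | 8 |
|---|---|---|---|---|---|
| Distance from bus 12 | 1 | 3 | 3 | 4 | 5 |
| First term of the walk profile | $\vartheta$ | $\vartheta^3$ | $\vartheta^3$ | $2\vartheta^4$ | $2\vartheta^5$ |

Only buses 1 and 2 share a first term. With $t=(\mathbf W^3)_{12,5}$, their second terms are

$$
(1-2\vartheta)\vartheta^3+\vartheta(\vartheta^3+t)\qquad\text{and}\qquad(1-4\vartheta)\vartheta^3+\vartheta(2\vartheta^3+t),
$$

which differ by $\vartheta^4$. Hence all five generators are resolved for every admissible $\vartheta$.

The lower limits in [1] are zero. If bus 12 knows this, no translation remains. It then recovers the capacity and the whole marginal cost curve of every generator, including the one five hops away.

Without noise, it can do so while executing (2) faithfully. A load change is implemented in [1] by adding to $y$, and adding $\Delta$ to $y_{o,k}$ changes $x_{o,k+1}$ by $2\tau\Delta$. Every probe is therefore produced by some sequence of declared loads, although these need not be feasible.

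## VI. CONCLUSION

We have identified what DuSPA and mismatch tracking can hide from one probing agent when outputs have capacity limits. A resolved generator keeps its cost secret only up to a translation and a constant. For all admissible weights, these are also the only changes of a single cost that can be made differentially private. Tuning the constant stepsizes does not alter this, nor does noise of bounded variance that is independent across rounds.

The results concern identifiability and do not assert that the attack is efficient or hard to notice. It remains open what can be recovered when honest agents cap the prices they accept, and how many rounds a given accuracy requires. Reconstruction is also open for unresolved generators that no symmetry exchanges.

## APPENDIX: PROOF OF LEMMA 2

By Lemma 1(a), all impulse responses of (6) are $O(\theta^l)$ for some $\theta<1$. Let $\chi_{i,k}$ be the contribution of the noise input of (6) to $p_{i,k}$. It does not depend on the costs or the probe, and its second moments are uniformly bounded.

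The arrays $(\chi_{i,t+k})_{i,\,|k|\le H}$ therefore form a tight family in $t$. Put $t_0=-H-1$. Choose times with $t_n-t_{n-1}\ge2n+2H$ along which these arrays converge in law, and let $\nu$ have the limit law.

*The probe.* Block $n$ consists of the rounds $t_{n-1}+H<k\le t_n+H$. Assign tests to blocks so that each test occurs infinitely often. Use a test in block $n$ only if its entries are at most $n$ in absolute value, and put $u=0$ in unassigned blocks. In a block assigned to $(v,v')$, set

$$
u_k=n^2v_{k-t_n}+v'_{k-t_n}.
$$

All inputs up to the end of block $n$ are then $O(n^3)$.

*Saturation.* Fix a test, and let $n\to\infty$ through its blocks. For $-n\le k\le H$, the contribution of $u$ to $p_{i,t_n+k}$ is

$$
n^2L_{i,k}(v)+L_{i,k}(v')+O(n^3\theta^n).
$$

The nonzero numbers $L_{i,k}(v)$ take finitely many values, so they are bounded away from zero. The contribution of the outputs is bounded, since $z_{i,k}\in I_i$ for $k\ge1$. The direct contributions of $\boldsymbol\xi_0$ and $\mathbf z_0$ tend to zero.

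By Chebyshev's inequality, the probability that some $|\chi_{i,t_n+k}|$ in this window exceeds $n^{3/2}$ is $O(n^{-2})$. The Borel–Cantelli lemma and (4) now show that, almost surely for all large $n$, every query in the window that is not free produces the endpoint prescribed by (7).

*Free queries.* Let $\chi^{(n)}$ be the part of the array $(\chi_{i,t_n+k})_{i,\,|k|\le H}$ generated by the noise in block $n$. The remainder has second moment $O(\theta^{2n})$, so it tends to zero almost surely. Also, $\chi^{(n)}$ converges in law to $\nu$.

Each $T_i$ is uniformly continuous on $I_i\times\mathbb R$, by continuity and (4). Outputs from before the window contribute $O(\theta^n)$ to the free queries. Induction over the finitely many free pairs therefore gives, almost surely,

$$
z_{i,t_n+k}=z^\circ_{i,k}(\chi^{(n)})+o(1),\qquad -n<k\le H,
$$

uniformly in $k$. Here $z^\circ(\chi^{(n)})$ denotes (7) with $\chi^{(n)}$ in place of $\nu$.

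*Averaging.* Fix $|k|\le H$. Subtract from $R_{t_n+k}$ the contribution of $u$ in (6), which the probing agent can compute. Almost surely, the result is

$$
\sum_{i,l}E_{i,l}z^\circ_{i,k-l}(\chi^{(n)})+\zeta_n+o(1),
$$

where $\zeta_n$ is linear in the noise of block $n$, with zero mean and bounded variance.

The first sum is a bounded continuous function of $\chi^{(n)}$, so its mean tends to $\bar R_k$. The first two terms together depend only on the noise of block $n$. They are therefore independent across blocks, with bounded variances. By Kolmogorov's strong law, their average over the blocks of the test converges almost surely to $\bar R_k$. There are countably many tests, so this holds for all of them simultaneously. ■
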